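# Rare Queries to Randomized Oracles in Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how rarely a combinatorial semi-bandit algorithm can call an approximation oracle. Kim, Vojnović and Oh (2025) obtained $\tilde O(\sqrt T)$ regret on $d$ base arms with $O(d\log\log T)$ queries, and extended this to oracles that are $\alpha$-approximate on every call. We prove that no such result is possible when the approximation ratio holds only in expectation, which is the usual guarantee of a randomized algorithm. The number of queries needed for $\tilde O(\sqrt T)$ $\alpha$-regret then depends on the reward model. For linear rewards with unit weights, it is $\Theta(d\log T)$ in the worst case. Up to logarithmic factors, it grows as $T^{1/4}$ for linear rewards with arbitrary weights, and as $T^{1/2}$ for general monotone rewards. In the last two models we also determine the regret caused by a budget of $Q$ queries, which is $\tilde\Theta(d(T/Q)^{2/3})$ and $\Theta(dT/Q)$, respectively.

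## 1 Introduction

In a combinatorial semi-bandit, an agent repeatedly chooses a feasible set of at most $m$ out of $d$ base arms and observes their outcomes. Good feasible sets are found by an optimization oracle, and standard algorithms call it in every round. Kim et al. (2025) showed that $O(d\log\log T)$ calls suffice for regret $\tilde O(\sqrt{mdT})$, for both linear and general monotone rewards. They also proved that their adaptive algorithm works with an $\alpha$-approximation oracle, with regret measured against $\alpha$ times the optimum.

That extension assumes that every answer is $\alpha$-approximate. Randomized rounding and randomized greedy methods (Buchbinder et al., 2014) typically promise the ratio in expectation. An algorithm that queries in every round does not notice the difference, because it uses each answer once. With rare queries, the time for which an answer is used depends on the answer. An answer that looks excellent may be refuted in a few rounds, while one slightly below the promised ratio may be played for a long time.

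We show that this difficulty affects every algorithm, and we determine its cost. Table 1 summarizes the results.

- **Linear rewards with comparable weights.** In the linear model of Kim et al., $\Omega(m\log T)$ queries are necessary, and no bound polynomial in $d$ and $\log\log T$ can hold. An algorithm based on capped optimism attains regret $\tilde O(\sqrt{mdT})$ with $O(d\log T)$ queries. If nonzero weights differ by a factor of at most $\kappa$, it uses $O(\kappa d\log T)$ queries.
- **Linear rewards with arbitrary weights.** A budget of $Q$ queries costs regret $\tilde\Theta(d(T/Q)^{2/3})$. The hard instances have $\kappa=\tilde O(Q/d)$, so the factor $\kappa$ above is also necessary.
- **General monotone rewards.** A budget of $Q$ queries costs regret $\Theta(dT/Q)$. The lower bound already holds for affine rewards.

**Table 1:** Query complexity of $\alpha$-regret $\tilde O(\sqrt{mdT})$, for fixed $\alpha\in(0,1)$ and $C\log T\le m\le d\le T^{1/11}$. The first lower bound is for $\alpha=1/2$. In the last two rows rewards lie in $[0,1]$, and $\kappa\ge C_\alpha\log T$.

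| Reward model | Ratio on every call (method of Kim et al.) | Ratio in expectation (**this work**) |
|---|---|---|
| Linear, unit weights | $O(d\log\log T)$ | $O(d\log T)$ and $\Omega(m\log T)$ |
| Linear, weight ratio $\kappa$ | $O(d\log\log T)$ | $\tilde\Theta\big(\min\{\kappa d,\ (d/m)^{3/4}T^{1/4}\}\big)$ |
| General monotone | $O(d\log\log T)$ | $\tilde\Theta\big(\sqrt{dT/m}\big)$ |

**Related Work.** Optimistic algorithms with one oracle call per round were analyzed by Chen et al. (2013), Kveton et al. (2015) and, for general rewards, Chen et al. (2016). The oracle of Chen et al. (2013) attains its ratio with a fixed probability, which repetition can amplify. A guarantee in expectation gives no such probability.

Our oracle model is the randomized one of Hu and Ghuge (2026). For independent arms and monotone rewards in $[0,1]$, they obtain $\alpha$-regret $\tilde O(\sqrt{dT})$ with $T$ queries. We study the number of queries and do not try to improve the statistical term $\sqrt{mdT}$.

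Kakade et al. (2009), Garber (2017) and Hazan et al. (2018) study approximation oracles in adversarial online linear optimization. Query lower bounds are known for other oracles, including best-response oracles (Hazan and Koren, 2016), exact linear oracles in online convex optimization (Aggarwal, 2026), and matroid independence oracles (Nguyen and Dam, 2026). We know of no earlier result that separates guarantees in expectation from guarantees on every call in this setting.

Our sparse grid of sample sizes comes from batched bandits (Cesa-Bianchi et al., 2013; Gao et al., 2019) and is applied arm by arm, as in Kim et al. The optimistic distributions are those of Chen et al. (2016). Cancelling an error with a deliberately created negative regret term is a familiar device (Agarwal et al., 2017).

## 2 Problem Formulation

An action is a set of at most $m$ base arms from $[d]$, and $\mathcal A$ is an arbitrary nonempty family of actions. We assume $m\le d\le T$ and $T\ge3$. In round $t$, the agent plays $a_t\in\mathcal A$, and $y_t\in[0,1]^d$ is drawn independently from a distribution $\mathcal D$ with mean $\mu$. The agent earns $r(a_t,y_t)$ and observes $(y_{t,i})_{i\in a_t}$. It knows $d,m,T$ and the function $r$, but not $\mathcal A$ or $\mathcal D$.

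We consider two reward models. In each, a *parameter* $w$ assigns a value $\bar r_w(a)\geq 0$ to every action.

- *Linear rewards with weight ratio $\kappa\in[1,\infty]$.* Here $r(a,y)=\sum_{i\in a}c_{a,i}y_i$, where each $c_{a,i}$ is zero or lies in $[1/\kappa,1]$. Arms may be dependent. A parameter is any $w\in[0,\infty)^d$, and $\bar r_w(a)=r(a,w)$. The linear model of Kim et al. has *unit weights* $c_{a,i}=1$.
- *General rewards.* Here $r(a,y)\in[0,1]$ is a nondecreasing function of $(y_i)_{i\in a}$, and arms are independent. A parameter is any product distribution $w$ on $[0,1]^d$, and $\bar r_w(a)=\mathbb E_{y\sim w}\,r(a,y)$.

**Regret.** Let $\bar r(a)=\mathbb E_{y\sim\mathcal D}\,r(a,y)$, let $a^*$ maximize $\bar r$ over $\mathcal A$, and write $\mathrm{OPT}=\bar r(a^*)$. For a known $\alpha\in(0,1)$, the $\alpha$-regret is
$$\mathcal R^\alpha(T)=\mathbb E\Big[\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}-\bar r(a_t)\big)\Big].$$

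**Combinatorial Optimization.** A *randomized $\alpha$-oracle* takes a parameter $w$ and returns a random action $\mathbb O(w)\in\mathcal A$ with
$$\mathbb E\big[\bar r_w(\mathbb O(w))\big]\ge\alpha\max_{a\in\mathcal A}\bar r_w(a).\tag{1}$$
The oracle has no memory and uses fresh randomness on each call. Its input is a parameter of the reward model, as in the algorithms $\alpha$-`AROQ-CMAB` and `AROQ-GR-CMAB` of Kim et al. Allowing arbitrary objectives would make approximation meaningless, since one could raise the objective to a large power.

The agent plays only actions from the *pool* $\mathcal P$ of answers received so far. Feasibility forces this. The answers seen so far could also have come from the action set $\mathcal P$, with an oracle that is exact with probability $\alpha$ and uniformly random otherwise.

**Oracle Efficiency.** An agent has *query complexity* $Q$ if it never makes more than $Q$ calls. Its *adaptivity complexity* is the number of sequential batches in which it makes them. Our lower bounds place no limit on adaptivity, computation or switching between actions.

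**Additional Notation.** We write $x(S)=\sum_{i\in S}x_i$ and $b_+=\max\{b,0\}$, and use $c,C$ for positive absolute constants. Set
$$\Lambda=8\log T,\qquad \varepsilon=\sqrt{\frac{d\Lambda}{mT}},\qquad G=mT\varepsilon=\frac{d\Lambda}{\varepsilon}=\sqrt{mdT\Lambda}.$$
In the upper bounds we assume $\varepsilon\le1/4$. Otherwise every agent has regret at most $mT\le4G$.

## 3 Linear Rewards: Algorithm and Lower Bound

Our algorithms update estimates on a grid of widths $1=\theta_0>\dots>\theta_M$. Put $n_0=0$ and $n_\tau=\lceil\Lambda/\theta_\tau^2\rceil$ for $\tau\ge1$. The *level* of arm $i$ in round $t$ is the largest $\tau\le M$ such that it has been observed at least $n_\tau$ times before that round. Its *width* is then $\omega_{t,i}=\theta_\tau$. Let $\hat\mu_{i,\tau}$ and $\hat F_{i,\tau}$ be the empirical mean and distribution function of its first $n_\tau$ observations. We use two grids:

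- The *sparse grid* has $\theta_\tau=\varepsilon^{1-2^{-\tau}}$ and $M=\lceil\log_2\log_2(1/\varepsilon)\rceil$, so $\theta_M\le2\varepsilon$.
- The *dyadic grid* has $\theta_\tau=2^{-\tau}$ and $M=\lceil\log_2(1/\varepsilon)\rceil$, so $\theta_M\le\varepsilon$.

### 3.1 Rare Oracle Queries with Capped Optimism

Let $\ell_{t,i}$ be the maximum of $0$ and of $\hat\mu_{i,\tau}-\theta_\tau/2$ over the levels $\tau\ge1$ that arm $i$ has reached. For a *cap* $\theta$, define
$$w_{t,i}^{\theta}=\ell_{t,i}+2\min\{\omega_{t,i},\theta\}.\tag{2}$$

> **Algorithm 1: Capped Optimism**
>
> Use the sparse grid. Set $k=\lceil2\kappa d/\alpha\rceil$, $t_1=1$ and $t_{s+1}=\min\{t_s+\lceil t_s/k\rceil,\,T+1\}$.
>
> For each block $s$ with $t_s\le T$:
> 1. Let $\sigma_s$ be the smallest $\tau$ with $t_s\theta_\tau\le2T\varepsilon$.
> 2. Add $\mathbb O(w_{t_s}^{\theta_\tau})$ to $\mathcal P$ for $\tau=0,\dots,\sigma_s$. *// Oracle queries*
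> 3. For $t=t_s,\dots,t_{s+1}-1$, play $a_t\in\arg\max_{a\in\mathcal P}\bar r_{w_t^{1}}(a)$.

To see the idea, suppose that the cap $\theta$ equals the largest width in $a^*$. The factor $2$ in (2) makes the expected value of the answer exceed $\alpha\,\mathrm{OPT}$ by $\alpha\theta/\kappa$. The cap ensures that later observations lower the entries of the query by at most $2d\theta$ in total. Each decrease is paid for during a single block, which is only a $1/k$ fraction of the time elapsed. The excess collected earlier therefore covers the loss.

**Theorem 1.** *For linear rewards with weight ratio $\kappa<\infty$ and any randomized $\alpha$-oracle, Algorithm 1 has query complexity $O(\alpha^{-1}\kappa d\log T)$ and*
$$\mathcal R^\alpha(T)=O\big(\sqrt{mdT\log T}\,\log\log T\big).$$

*Proof.* See Appendix A.2.

### 3.2 Lower Bound for Unit Weights

**Theorem 2.** *Let $n=\lfloor m/5\rfloor$, and let $h$ be even with $2\le h\le n$. For every agent with query complexity $Q\le\frac14\binom nh$, there are a unit-weight linear instance with independent arms and a randomized $\frac12$-oracle such that*
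$$\mathcal R^{1/2}(T)\ge\frac1{32}\,T^{2/3}\exp\Big(-\frac{4h^2Q}{n}\Big).$$

*Proof.* See Appendix A.3.

**Comparison to Previous Work.** Take $h=2$ and $T$ large. Regret at most $T^{3/5}$ then requires $\Omega(m\min\{m,\log T\})$ queries. Thus, in the range of Table 1 with $m=\Theta(d)$, the query complexity of Theorem 1 is optimal up to a constant.

Alternatively, take $h=2\lceil\log\log T\rceil$ and $d=m=5h^2$. Since $\binom nh\ge h^h$, the same regret requires $\Omega(\log T)$ queries although $d=O((\log\log T)^2)$. The $O(d\log\log T)$ bound of Kim et al. therefore cannot be extended to randomized oracles, even at a polynomial loss.

## 4 Extension to Arbitrary Weights and General Rewards

In this section rewards lie in $[0,1]$. For rewards in $[0,L]$, multiply the regret bounds by $L$.

### 4.1 Evenly Spaced Oracle Queries

Define an optimistic parameter $u_t$ arm by arm. At level $0$, the arm is assigned the outcome $1$. At level $\tau\ge1$, it is assigned the value $\min\{1,\hat\mu_{i,\tau}+\theta_\tau/2\}$ in the linear model. In the general model it is assigned the distribution function $(\hat F_{i,\tau}-\theta_\tau/2)_+$ on $[0,1)$, with the remaining mass at $1$. Let $q_0=\lceil(2d+16\log T)/\alpha\rceil$.

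> **Algorithm 2: Evenly Spaced Queries**
>
> Use the dyadic grid. For general rewards, set $q=Q$ and $\tau_0=0$, and go to step 3. For linear rewards, set $q=Q-q_0$, and let $\tau_0$ be the largest $\tau$ with $\theta_\tau\ge\min\{1,(\Lambda Q/T)^{1/3}\}$.
> 1. Make $q_0$ queries in sequence, each at the indicator vector of the arms not yet present in any answer. *// Oracle queries*
> 2. For each arm present in an answer, play an action containing it $n_{\tau_0}$ times.
> 3. Cut the remaining rounds into blocks of length $\lceil T/q\rceil$. In the first round $t$ of each block, add $\mathbb O(u_t)$ to $\mathcal P$. *// Oracle query*
> 4. In every round of these blocks, play $a_t\in\arg\max_{a\in\mathcal P}\bar r_{u_t}(a)$.

**Theorem 3.** *With any randomized $\alpha$-oracle, Algorithm 2 has query complexity $Q$ and satisfies the following.*

*(a) For general rewards, $\mathcal R^\alpha(T)=O\big(\sqrt{mdT\log T}+dT/Q\big)$.*

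*(b) For linear rewards in $[0,1]$ with any weight ratio, and $Q\ge2q_0$,*
$$\mathcal R^\alpha(T)=O\big(\sqrt{mdT\log T}+d\,(T/Q)^{2/3}\log^{1/3}T\big).$$

*Proof.* See Appendix A.4.

### 4.2 Matching Lower Bounds

Evenly spaced queries are wasteful when every answer is $\alpha$-approximate. Our main lower bound shows that they are essentially optimal under (1).

**Theorem 4.** *Let $\alpha\in(0,1)$ and $C\log T\le m\le d\le Q\le T$. For every agent with query complexity $Q$, the following hold.*

*(a) There are a general-reward instance with affine rewards and a randomized $\alpha$-oracle such that*
$$\mathcal R^\alpha(T)\ge c\,\alpha(1-\alpha)\,\frac{dT}{Q}.$$

*(b) There are a linear instance with independent arms, rewards in $[0,1]$ and weight ratio at most $\frac{CQ\log T}{\alpha^2(1-\alpha)d}$, and a randomized $\alpha$-oracle, such that*
$$\mathcal R^\alpha(T)\ge c\,\alpha(1-\alpha)\,d\Big(\frac TQ\Big)^{2/3}.$$

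*Proof.* See Appendix A.5.

Both parts use one construction. The optimal action depends weakly on a hidden set of $O(\log T)$ arms. The oracle usually returns a default action that falls just short of the promised ratio. It restores its expectation by occasionally returning an action that depends strongly on a single arm, chosen to look best under the query. The agent needs $\Omega(d)$ of these rare answers to locate the hidden set.

With linear rewards, the agent can also force any arm into an answer and sample it at constant regret per round. This option accounts for the exponent $2/3$. An intercept in the reward removes it.

**Comparison to Previous Work.** Equating the terms that involve $Q$ with $\sqrt{mdT}$, and using Theorem 1, gives the last two rows of Table 1. For general rewards, the $O(d\log\log T)$ queries of Kim et al. must increase to $\tilde\Omega(\sqrt{dT/m})$. Under the conditions of Theorem 4, any algorithm with the $\tilde O(\sqrt{dT})$ guarantee of Hu and Ghuge needs $\tilde\Omega(\sqrt{dT})$ queries.

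**Remark 1 (Adaptivity stays doubly logarithmic).** On the sparse grid, $u_t$ changes at most $dM$ times. Query it $k$ times in parallel at the start and after each change, and play as in step 4. A random variable in $[0,1]$ is at least its mean minus $\eta$ with probability at least $\min\{\eta,1\}$. So, with probability at least $1-T^{-2}$, every batch contains an answer within $\eta=3\log T/k$ of the right side of (1). Lemmas 1 and 2 then give regret $O(G\log\log T+T\log T/k)$.

The trade-off for general rewards is thus attained, up to logarithmic factors, with adaptivity complexity $O(d\log\log T)$. If every answer is $\alpha$-approximate, one can take $k=1$ and $\eta=0$. This is the argument of Kim et al., and it gives the middle column of Table 1.

## 5 Conclusion

Doubly logarithmic query complexity does not extend to approximation guarantees in expectation. Three reward models that admit the same query bound under a per-call guarantee then separate, with rates $\log T$, $T^{1/4}$ and $T^{1/2}$.

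Some cases remain open. For unit weights, our bounds differ by a factor $d/m$, and the lower bound is proved for $\alpha=1/2$. Theorem 4 needs actions of size $\Omega(\log T)$. Our lower bounds concern regret against the oracle's own ratio $\alpha$, and they do not cover oracles that accept side constraints, such as those used in the scheduled algorithms of Kim et al.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire (2017). Corralling a band of bandit algorithms. COLT.
- V. Aggarwal (2026). Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254.
- N. Buchbinder, M. Feldman, J. Naor, R. Schwartz (2014). Submodular maximization with cardinality constraints. SODA.
- N. Cesa-Bianchi, O. Dekel, O. Shamir (2013). Online learning with switching costs and other adaptive adversaries. NeurIPS.
- W. Chen, Y. Wang, Y. Yuan (2013). Combinatorial multi-armed bandit: general framework and applications. ICML.
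- W. Chen, W. Hu, F. Li, J. Li, Y. Liu, P. Lu (2016). Combinatorial multi-armed bandit with general reward functions. NeurIPS.
- Z. Gao, Y. Han, Z. Ren, Z. Zhou (2019). Batched multi-armed bandits problem. NeurIPS.
- D. Garber (2017). Efficient online linear optimization with approximation algorithms. NeurIPS.
- E. Hazan, W. Hu, Y. Li, Z. Li (2018). Online improper learning with an approximation oracle. NeurIPS.
- E. Hazan, T. Koren (2016). The computational power of optimization in online learning. STOC.
- T. Hu, R. Ghuge (2026). Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.
- S. Kakade, A. Kalai, K. Ligett (2009). Playing games with approximation algorithms. SIAM J. Comput.
- J. Kim, M. Vojnović, M. Oh (2025). Oracle-efficient combinatorial semi-bandits. NeurIPS; arXiv:2510.21431.
- B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári (2015). Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS.
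- P. Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab.
- N. Nguyen, T. Dam (2026). Finite structural queries for asymptotically optimal matroid semi-bandits. arXiv:2612.34328.

## A Appendix

### A.1 Confidence Bounds

Let $F_i$ be the distribution function of arm $i$. Let $\mathcal E_t$ be the event that $\|\hat F_{i,\tau}-F_i\|_\infty\le\theta_\tau/2$ for every arm $i$ and every level $\tau\ge1$ it has reached by the start of round $t$. This event is determined by the history before round $t$, and it implies $|\hat\mu_{i,\tau}-\mu_i|\le\theta_\tau/2$. Write $\mathcal E=\mathcal E_T$.

**Lemma 1.** *We have $\mathbb P(\mathcal E^c)\le2T^{-2}$. The total width $W=\sum_t\sum_{i\in a_t}\omega_{t,i}$ is at most $2(M+1)G$ on the sparse grid and at most $17G$ on the dyadic grid.*

*Proof.* Successive observations of an arm are i.i.d. For $n$ such observations, $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990). A union bound gives $\mathbb P(\mathcal E^c)\le2dMe^{-\Lambda/2}\le2T^{-2}$.

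An arm is played at most $n_{\tau+1}\le2\Lambda/\theta_{\tau+1}^2$ times at a level $\tau<M$. Hence
$$W\le2d\Lambda\sum_{\tau<M}\frac{\theta_\tau}{\theta_{\tau+1}^2}+mT\theta_M.$$
On the sparse grid each summand equals $1/\varepsilon$. On the dyadic grid the sum is at most $4\cdot2^M\le8/\varepsilon$. ∎

**Lemma 2.** *Suppose rewards lie in $[0,1]$, and let $t\le t'$. On $\mathcal E_{t'}$, every action $a$ satisfies*
$$0\le\bar r_{u_t}(a)-\bar r(a)\le\sum_{i\in a}\omega_{t,i},\qquad|\bar r_{u_t}(a)-\bar r_{u_{t'}}(a)|\le\sum_{i\in a:\ \omega_{t',i}<\omega_{t,i}}\omega_{t,i}.$$
*For linear rewards, arms with $c_{a,i}=0$ can be omitted from the sums.*

*Proof.* For linear rewards, both $u_{t,i}$ and $u_{t',i}$ lie in $[\mu_i,\mu_i+\omega_{t,i}]$, and they agree if the level has not changed. The claims follow since $c_{a,i}\le1$.

For general rewards, the same holds for the distribution functions, which lie between $F_i-\omega_{t,i}$ and $F_i$. If $f:[0,1]\to[0,1]$ is nondecreasing, then $\mathbb Ef(Y)=\int_0^1\mathbb P(f(Y)>z)\,dz$, and each nonempty set $\{f>z\}$ is an interval ending at $1$. So lowering the distribution function of $Y$ cannot decrease $\mathbb Ef(Y)$, and moving it by at most $x$ changes $\mathbb Ef(Y)$ by at most $x$. Apply this to one marginal at a time. ∎

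### A.2 Proof of Theorem 1

We may assume that $a^*$ has a positive weight, since otherwise the regret is nonpositive. Let $S$ be the number of blocks and $B_s=t_{s+1}-t_s$. These numbers are deterministic. Define
$$\omega_s^*=\max\{\omega_{t_s,i}:c_{a^*,i}>0\},\qquad\phi_s=\max\{\omega_s^*,\theta_{\sigma_s}\}.$$
The cap $\phi_s$ is one of those queried in block $s$. It is determined before these queries and is nonincreasing in $s$. Let $b_s$ be the answer to the query $w_{t_s}^{\phi_s}$, and let $X_s$ be its value under that query.

**Expected value of the answer.** On $\mathcal E_{t_s}$ we have $\ell_{t_s,i}\ge\mu_i-\omega_{t_s,i}$. The cap does not affect arms with $c_{a^*,i}>0$, so each of them satisfies $w^{\phi_s}_{t_s,i}\ge\mu_i+\omega_{t_s,i}$. The value of $a^*$ under the query is therefore at least $\mathrm{OPT}+\omega_s^*/\kappa$. Applying (1) conditionally on the history gives
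$$\mathbb E\Big[X_s-\frac\alpha\kappa\,\omega_s^*\Big]\ge\alpha\,\mathrm{OPT}-(m+1)\,\mathbb P(\mathcal E^c).\tag{3}$$

**Loss within a block.** Define
$$\Phi_s=\sum_{i=1}^d\min\{\omega_{t_s,i},\phi_s\}\le d\phi_s,\qquad\Phi_{S+1}=0.$$
Fix a round $t$ of block $s$. Since $\ell_{t,i}$ is nondecreasing in $t$,
$$w^{\phi_s}_{t_s,i}-w^1_{t,i}\le2\big(\min\{\omega_{t_s,i},\phi_s\}-\min\{\omega_{t,i},\phi_s\}\big).$$
The right side is nonnegative, and its sum over $i$ is at most $2(\Phi_s-\Phi_{s+1})$. It vanishes when $t=t_s$. Since $b_s\in\mathcal P$ and all weights lie in $[0,1]$,
$$\bar r_{w_t^1}(a_t)\ge\bar r_{w_t^1}(b_s)\ge X_s-2(\Phi_s-\Phi_{s+1})\mathbf 1\{t>t_s\}.$$

We have $B_s-1\le(t_s-1)/k$ and $t_s-1=\sum_{s'<s}B_{s'}$. Exchanging the order of summation,
$$\sum_s(B_s-1)(\Phi_s-\Phi_{s+1})\le\frac1k\sum_sB_s\Phi_{s+1}\le\frac dk\sum_sB_s\phi_s.$$
Now use $2d/k\le\alpha/\kappa\le1$ and $\phi_s\le\omega_s^*+\theta_{\sigma_s}$. On every sample path,
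$$\sum_t\bar r_{w_t^1}(a_t)\ge\sum_sB_s\Big(X_s-\frac\alpha\kappa\,\omega_s^*\Big)-\sum_sB_s\theta_{\sigma_s}.\tag{4}$$
A block with $\sigma_s=\tau$ starts by time $2T\varepsilon/\theta_\tau$ and ends by twice that time. The last sum in (4) is thus at most $4(M+1)T\varepsilon\le4(M+1)G$.

**Regret bound.** On $\mathcal E$ we have $\ell_{t,i}\le\mu_i$, so $\sum_t(\bar r_{w_t^1}(a_t)-\bar r(a_t))\le2W$. Off $\mathcal E$, this sum is at most $3mT$. Combining this with (3), (4) and Lemma 1,
$$\mathcal R^\alpha(T)\le8(M+1)G+5mT\,\mathbb P(\mathcal E^c)\le8(M+1)G+10.$$

**Oracle Complexity Bounds.** Consecutive block starts have ratio at least $1+1/k$, so at most $1+2k\log x$ of them lie in $[T/x,T]$. For the cap $\theta_0$, take $x=T$. A cap $\theta_\tau$ with $\tau\ge1$ is queried only if $t_s>T\varepsilon/\theta_{\tau-1}$, so we can take $x=(1/\varepsilon)^{2^{1-\tau}}$. Since $1/\varepsilon\le\sqrt T$, the total number of queries is at most
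$$M+1+2k\log T+4k\log(1/\varepsilon)=O(k\log T).\qquad∎$$

### A.3 Proof of Theorem 2

**Instances.** Use *candidate* arms $[n]$ and a disjoint set $Z$ of $4n-h$ arms. Any remaining arms are unused. Fix $H\subseteq[n]$ with $|H|=h$, and put $\rho=T^{-1/3}/(4h)$. Arms in $Z$ always have outcome $1/2$. Candidates are independent Bernoulli variables, with mean $1/2+\rho$ in $H$ and $1/2$ outside $H$. The actions are:

- $a^*=Z\cup H$;
- all subsets of $Z\cup[n]$ of size $2n-1$, which we call *short*;
- all subsets of $Z\cup[n]$ of size $2n$ with at most $h/2$ arms in $H$.

Then $\frac12\mathrm{OPT}=n+h\rho/2$, and every action other than $a^*$ has nonnegative regret. A short action has regret at least $\frac12-h\rho/2\ge\frac38$. A $2n$-subset of $Z$ has regret $h\rho/2=T^{-1/3}/8$.

**Oracle.** Given $w$, rank arms by $w_i$, breaking ties by index. Let $g$ consist of the top $2n$ arms of $Z$. Let $A(w)$ be the better of $g$ and the best short action, with ties going to $g$. This action does not depend on $H$.

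Let $\lambda$ be the $n$-th largest entry of $w$ on $Z$, and put $x_i=(w_i-\lambda)_+$ for $i\in[n]$. Split $H$ into its upper half $H^+$ and its lower half $H^-$. Form $B(w)$ from $g$ by inserting every $i\in[n]\setminus H^-$ with $x_i>0$, each in place of a different arm from the lower half of $g$. The removed arms have entries at most $\lambda$. So $B(w)$ is feasible and
$$w(B(w))\ge w(g)+Y,\qquad Y=x([n]\setminus H^-)\ge x(H)/2.$$
Put $p_H(w)=x(H)/(2Y)$, or $0$ if $Y=0$. The oracle tosses a coin with heads probability $p_H(w)$. On heads it returns the better of $A(w)$ and $B(w)$. On tails it returns $A(w)$. It never returns $a^*$.

We verify (1). The best short action has at least a $1-\frac1{2n}\ge\frac12$ fraction of the value of every action other than $a^*$. To handle $a^*$, note that the top $h$ arms of $g$ have entries at least $\lambda$. Its other $2n-h$ arms dominate the $2n-h$ arms of $Z\setminus g$. Thus $w(Z)+h\lambda\le2w(g)$. Since $w(H)\le h\lambda+x(H)$,
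$$\tfrac12w(a^*)\le w(g)+\tfrac12x(H)=w(g)+p_H(w)Y,$$
which is at most the expected value of the answer.

**Lemma 3.** *If $H$ is not the set of the top $h$ candidates under $w$, then $-\log(1-p_H(w))\le h\,x(H)/x([n])$, where $0/0=0$.*

*Proof.* Assume $x\neq0$ and write $H^c=[n]\setminus H$. By hypothesis, $x(H^c)\ge\min_Hx$. Also $x(H^+)-x(H^-)\ge\max_Hx-\min_Hx$. Therefore
$$2Y-x(H)=2x(H^c)+x(H^+)-x(H^-)\ge x(H^c)+\max_Hx\ge x([n])/h.$$
With $p=p_H(w)$, we conclude from $-\log(1-p)\le p/(1-p)=x(H)/(2Y-x(H))$. ∎

**Change of measure.** Consider a reference run in which every answer is $A(w)$. Stop it at the horizon, or just before the $(K+1)$-th play of a short action, where $K=\lfloor T^{2/3}\rfloor$. Let $P_H$ be the law of its transcript, including the agent's random seed. Let $P_0$ be the same law when all candidates have mean $1/2$.

In this run, candidates are observed only through short actions. The chain rule gives
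$$\mathrm{KL}(P_0\|P_H)\le Kh\cdot\big(-\tfrac12\log(1-4\rho^2)\big)\le4Kh\rho^2\le\tfrac18.$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

Let $\Omega_H$ be the set of transcripts whose queries $w^j$ satisfy two conditions: none has $H$ as its set of top $h$ candidates, and
$$\sum_j h\,x^j(H)/x^j([n])\le4h^2Q/n.$$
Fix a transcript and choose $H$ uniformly. The first condition fails with probability at most $Q/\binom nh\le1/4$. Each summand has mean at most $h^2/n$, so the second fails with probability at most $1/4$ by Markov's inequality. Hence some $H$ has $P_0(\Omega_H)\ge1/2$, and so $P_H(\Omega_H)\ge1/4$.

Run the agent with the actual oracle for this $H$. By Lemma 3, the probability that all coins before the stopping time are tails is
$$\mathbb E_{P_H}\prod_j\big(1-p_H(w^j)\big)\ge\tfrac14e^{-4h^2Q/n}.$$
On that event, either the agent plays $K+1$ short actions, or it has regret at least $T^{-1/3}/8$ in every round. In both cases its total regret is at least $T^{2/3}/8$. No round of any run has negative regret, which proves the theorem. ∎

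### A.4 Proof of Theorem 3

**Warm-up.** In the linear case, call an arm *relevant* if it has positive weight in some action. While a relevant arm is absent from all answers, the query in step 1 has a positive optimum. By (1), its answer then has positive value, and hence contains a new arm, with probability at least $\alpha$. By a Chernoff bound, step 1 misses a relevant arm with probability at most
$$\mathbb P(\mathrm{Bin}(q_0,\alpha)<d)\le e^{-\alpha q_0/8}\le T^{-2}.$$
Otherwise, step 2 brings every relevant arm to level at least $\tau_0$. Its regret is at most $dn_{\tau_0}$. In the general case, call every arm relevant. The same statements then hold trivially with $\tau_0=0$.

**Main stage.** Condition on the warm-up, which fixes the blocks. Let $b_s$ be the answer at the start $t_s$ of block $s$, and let $X_s=\bar r_{u_{t_s}}(b_s)\in[0,1]$. On $\mathcal E_{t_s}$, Lemma 2 and (1) show that $X_s$ has conditional mean at least $\alpha\,\mathrm{OPT}$.

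Let $V_s$ be the sum of $\omega_{t_s,i}$ over the relevant arms whose level changes within block $s$. On $\mathcal E$, Lemma 2 gives, for every round $t$ of the block,
$$\bar r(a_t)+\sum_{i\in a_t}\omega_{t,i}\ge\bar r_{u_t}(a_t)\ge\bar r_{u_t}(b_s)\ge X_s-V_s\mathbf 1\{t>t_s\}.$$
Each pair of an arm and a level contributes to at most one $V_s$. After a successful warm-up, this gives $\sum_sV_s\le d\sum_{\tau\ge\tau_0}\theta_\tau\le2d\theta_{\tau_0}$. A block has at most $T/q$ rounds after its first. The failure events have total probability at most $3T^{-2}$, so
$$\mathcal R^\alpha(T)\le dn_{\tau_0}+17G+2d\theta_{\tau_0}T/q+O(1).$$

Taking $\tau_0=0$ and $q=Q$ proves (a). For (b), let $\rho=(\Lambda Q/T)^{1/3}$. Since $Q\ge d$, we have $\rho\ge\varepsilon^{2/3}>\theta_M$. The choice of $\tau_0$ therefore gives $\theta_{\tau_0}\le2\rho$ and $n_{\tau_0}\le2\Lambda/\rho^2$. With $q\ge Q/2$, both terms involving $\tau_0$ are $O(d\Lambda^{1/3}(T/Q)^{2/3})$.

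**Oracle Complexity Bounds.** There are at most $q$ blocks, so the algorithm makes at most $Q$ queries. ∎

### A.5 Proof of Theorem 4

We describe the linear instance first and obtain the affine one at the end. Set
$$n=d-3,\quad h=\lceil4\log_2(256T)\rceil,\quad\pi=h/n,\quad\beta=1-\alpha,\quad\delta=2^{-10}n/Q.$$
Choose $C$ so that $m\ge12h+3$. Then $\pi\le1/12$. A number $\rho\in(0,1/8]$ will be fixed later. Call $H\subseteq[n]$ *regular* if $h/2\le|H|\le2h$.

**Instances.** Fix a regular $H$. There is a reference arm $0$ with outcome $y_0=1$. There are independent candidate arms $i\in[n]$, each Bernoulli with mean $\frac12+\rho\mathbf 1\{i\in H\}$. For a vector $y$, write $x_i=y_i-y_0/2$, and let $\bar x_H$ be the average of $x_i$ over $H$. The actions are listed below, before multiplying all rewards by $\alpha/2$.

| Action | Arms | Reward | Mean reward |
|---|---|---|---|
| default $g$ | $0$ | $y_0$ | $1$ |
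| trial $b_i$, $i\in[n]$ | $0,i$ | $y_0+\beta(x_i-\rho y_0\mathbf 1\{i\in H\})$ | $1$ |
| probe $p_i$, $i\in[n]$ | $0,i$ | $y_0+\beta(x_i-y_0/2)$ | $\le1-3\beta/8$ |
| $z$ | $\{0\}\cup H$ | $y_0+\beta\delta(\bar x_H-\frac34\rho y_0)$ | $1+\beta\delta\rho/4$ |
| $a^*$ | $\{0\}\cup H$ | $r(z,y)/\alpha$ | $(1+\beta\delta\rho/4)/\alpha$ |

The two remaining arms have zero weight and constant outcome, and serve as labels. We add different subsets of them to the probe and to the two versions of the trial, and likewise to $z$ and $a^*$. Distinct actions are then distinct sets, and a single known function $r$ serves for all $H$. All actions have at most $2h+3\le m$ arms.

After scaling by $\alpha/2$, all weights are nonnegative, and the weights of each action sum to at most $1$. Every positive weight is at least $\alpha^2\beta\delta/(4h)$, which gives the stated weight ratio. We work with the unscaled rewards from now on. Since $\alpha\,\mathrm{OPT}=\bar r(z)$, only $a^*$ has negative regret.

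**Oracle.** Given $w\ge0$, write $x_i=w_i-w_0/2$ and order the candidates by decreasing $x_i$, breaking ties by index. Let $A(w)$ be the best of $g$ and the probes. Let $B(w)$ be the best of $g$ and the trials. In both cases ties favor $g$, and then earlier candidates. Note that $A(w)$ does not depend on $H$.

Put $E(w)=\{i\in[n]:x_i\ge\rho w_0/4\}$. Call $w$ *revealing* if $E(w)\subseteq H$ and $|E(w)|>|H|/2$. The oracle acts as follows.

- If $w$ is revealing, it returns the better of $A(w)$ and $z$.
- Otherwise it tosses a coin with heads probability $2\delta$. It returns $B(w)$ on heads and $A(w)$ on tails.

**Lemma 4.** *This oracle satisfies (1) and never returns $a^*$.*

*Proof.* A trial is worth at least as much as the corresponding probe, so every answer is worth at least $\bar r_w(A(w))$. This is at least the value of $g$ and of every probe. It is also at least $\alpha$ times the value of every trial. Indeed, if $x_i\le0$ then $\bar r_w(b_i)\le w_0$, and if $x_i>0$ then
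$$\bar r_w(p_i)\ge(1-\beta/2)(w_0+\beta x_i)\ge\alpha\,\bar r_w(b_i).$$

To cover $z$ and $a^*$, it remains to show that the expected value of the answer is at least $\bar r_w(z)=\alpha\bar r_w(a^*)$. This is clear for a revealing query. For any other query, let
$$J=\max_{i\in[n]}\big(x_i-\rho w_0\mathbf 1\{i\in H\}\big)_+.$$
Then $\bar r_w(B(w))=w_0+\beta J$, so the expected value is at least $w_0+2\delta\beta J$. It suffices to show $2J\ge\bar x_H-\frac34\rho w_0$.

Suppose this fails. Since $\bar x_H\le J+\rho w_0$, we get $J<\rho w_0/4$. Consequently $E(w)\subseteq H$, and $x_i<\frac54\rho w_0$ for all $i\in H$. If $|E(w)|\le|H|/2$, then
$$\bar x_H<\big(\tfrac12\cdot\tfrac54+\tfrac12\cdot\tfrac14\big)\rho w_0=\tfrac34\rho w_0,$$
contrary to the supposition. So $w$ is revealing, which is a contradiction. ∎

**Reference run.** Draw $H$ by including each candidate independently with probability $\pi$. Run the agent with an oracle that tosses its coin on every query, ignoring the rule for revealing queries. This is defined for every $H$, regular or not. Stop at the horizon, or just before the $(K+1)$-th play of a probe, where $K=\lfloor2^{-13}n/\rho^2\rfloor$.

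**Lemma 5.** *With probability at least $1/2$, the set $H$ is regular and the reference run contains no revealing query.*

*Proof.* For the analysis, we enlarge the history by *disclosing* whether certain candidates belong to $H$. Let $L_i$ be the likelihood ratio of mean $\frac12+\rho$ against mean $\frac12$, computed from the observations of candidate $i$ before its disclosure. It starts at $1$, and each such observation multiplies it by $1\pm2\rho$. Disclosures follow two rules.

1. When the oracle's coin is heads, scan the candidates in the order of the query, up to and including the first one outside $H$, if there is one. Disclose each scanned candidate in turn.
2. As soon as $L_i>2$, disclose $i$.

Under rule 1, no unscanned trial is better than the last scanned one. So $B(w)$ is determined by the disclosures, and it is either $g$ or the trial of a disclosed candidate. Undisclosed candidates are therefore observed only through probes, at most $K$ times in total.

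As a function of $H$, the likelihood of the enlarged history is proportional to $\prod L_i$ over the undisclosed members of $H$, times the indicator of agreement with the disclosures. Given this history, the undisclosed memberships are thus independent. Since $L_i\le2(1+2\rho)<3$, each has probability
$$\frac{\pi L_i}{\pi L_i+1-\pi}\le3\pi\le\frac14.\tag{5}$$

Let $D_1$ and $D_0$ be the numbers of disclosed candidates inside and outside $H$ at the end of the run. The next candidate to be disclosed is always determined by the enlarged history. So (5) gives $\mathbb ED_1\le3\pi\,\mathbb E(D_0+D_1)$, and hence $\mathbb ED_1\le4\pi\,\mathbb ED_0$.

Each heads adds at most one to $D_0$, so rule 1 contributes at most $2\delta Q$ to $\mathbb ED_0$. For rule 2, condition on $H$. If $i\notin H$, then $L_i$ is a martingale whose increments have size at most $4\rho$. These martingales take at most $K$ steps in total, so their final values satisfy
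$$\mathbb E\sum_{i\notin H}(L_i-1)^2\le16\rho^2K.$$
A disclosure by rule 2 requires $(L_i-1)^2>1$. Therefore
$$\mathbb ED_0\le2\delta Q+16\rho^2K\le n/256,\qquad\mathbb ED_1\le h/64.$$

By Markov's inequality, $\mathbb P(D_1>h/8)\le1/8$. By Chebyshev's inequality, $H$ fails to be regular with probability at most $4/h\le1/8$.

Suppose that $H$ is regular, $D_1\le h/8$, and some query $w$ is revealing. Then $|E(w)|>h/4$. So, at the time of the query, $E(w)$ has at least $h/8$ undisclosed members, and all of them lie in $H$. By (5) and conditional independence, this happens at a given query with probability at most $4^{-h/8}\le1/(256T)$. A union bound over the $Q\le T$ queries completes the proof. ∎

**Regret bound for linear rewards.** By Lemma 5, there is a regular $H$ for which the reference run has no revealing query with probability at least $1/2$. Fix this $H$. Couple the actual run with the reference run, so that on this event they agree up to the stopping time.

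On this event, one of two things happens. Either the agent plays $K+1$ probes, each with regret at least $3\beta/8$, or it never receives $z$ and has regret at least $\beta\delta\rho/4$ in every round. No round of any run has negative regret. Restoring the scaling $\alpha/2$,
$$\mathcal R^\alpha(T)\ge\frac\alpha4\min\Big\{\frac{3\beta}8\cdot\frac{2^{-13}n}{\rho^2},\ \frac{\beta\delta\rho T}4\Big\}.\tag{6}$$
Taking $\rho=\frac18(Q/T)^{1/3}$ proves (b).

**Regret bound for affine rewards.** Replace $y_0$ by the constant $1$ in every reward. After scaling, the rewards are affine, nondecreasing and lie in $[0,1]$. The value of an action under a product distribution depends only on its mean vector $w\in[0,1]^d$. Use the same oracle with $w_0$ set to $1$. Lemmas 4 and 5 apply unchanged.

Now $x_i\le1/2$ for every query, so $A(w)=g$ and no probe is ever returned. The first case in the derivation of (6) cannot occur, and $\mathcal R^\alpha(T)\ge\alpha\beta\delta\rho T/16$. Taking $\rho=1/8$ proves (a). ∎
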